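# Still waters run deep

Claude

*Autonomous unpublished manuscript*

### Large Deviations of Learning and the Epoch Dimension

**Abstract.** Aberlé, Quinn, and Saday introduced the epoch dimension $\mathrm{ED}_n(H)$. They showed that it gives, within a factor $O(\log T)$, the expected number of mistakes in learning a fixed concept from $T$ examples that arrive in $n$ i.i.d. epochs. We determine how far such a bound can be strengthened to hold with probability $1-\delta$. The obstacle is that a random sample can imitate, by chance, an adversary with far more than $n$ epochs. Let $N_\delta$ be the largest $m\le T$ such that $\mathrm{ED}_k(H)\ge m$ for $k\approx n\log(2T/m)\,\delta^{-1/m}$. We prove that for every class the optimal mistake bound at confidence $1-\delta$ is $\Theta(N_\delta)$, with absolute constants, once $\log(1/\delta)\ge\max(N_1,5)$. One deterministic learner attains this for all $n$ and $\delta$. For larger $\delta$ our bounds differ by a factor $\log(2+N_\delta/\log(1/\delta))$, and two classes with identical epoch dimensions attain the two ends. One of them shows that the cost of confidence can exceed an additive $O(\log(1/\delta))$ by an unbounded factor.

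## 1 Introduction

> *It is probable that many things should happen contrary to probability.*
> Agathon, in Aristotle's *Poetics*

Let $H\subseteq\{0,1\}^Q$ be a class, and let a learner predict the labels that an unknown $c\in H$ gives to $T$ points. On i.i.d. points it can make $O(\mathrm{VC}(H)\log T)$ mistakes on average [HLW94]. A guarantee that holds with certainty costs $\min(T,\mathrm{LD}(H))$, where $\mathrm{LD}$ is the Littlestone dimension [Lit88], because every sequence has positive probability under some distribution. What does a guarantee cost if it may fail with probability $\delta$?

Aberlé, Quinn, and Saday [AQS26] connected the same two dimensions in another way. They let the distribution change between $n$ epochs, defined dimensions $\mathrm{VC}=\mathrm{ED}_1\le\mathrm{ED}_2\le\dots\le\mathrm{LD}$, and placed the optimal expected number of mistakes between $\Omega(\min(T,\mathrm{ED}_n))$ and $O(\mathrm{ED}_n\log T)$.

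We show that the same sequence of dimensions governs the cost of confidence, even when the distribution never changes. Suppose that $k$ epochs are needed to ask $m$ questions, and that $k$ exceeds $B\approx n\log(2T/m)$. Then the minimax probability of making on the order of $m$ mistakes is

$$(1+k/B)^{-\Theta(m)}.$$

Theorems 7 and 13 give the two halves of this statement precisely. Our main result, Theorem 14, solves it for $m$.

The lower bound (Section 5) spreads a distribution along a random path of an epoch tree and estimates the chance that the points arrive in the tree's order. The upper bound (Section 6) is harder, because it needs a tail lighter than exponential. We cut time into blocks, train on the first half of each block, and predict on the second. One block length gives a failure probability $e^{-\Omega(m)}$. But different block lengths use different parts of the randomness in the order of the sample. A vote among $\log(k/B)$ lengths therefore fails with probability $(k/B)^{-\Omega(m)}$.

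Section 7 shows that the one gap left by Theorem 14 cannot be closed in terms of epoch dimensions.

## 2 The history game with a confidence level

Throughout, $\log$ has base $2$, and $O$, $\Omega$, $\Theta$ hide only absolute constants. For a class $V$ and a labeling $\mu$ of a finite set $A$, let $V_{A\to\mu}$ consist of the members of $V$ that agree with $\mu$. We write $V_{A\to c}$ when $\mu=c|_A$.

An *epoch tree* of depth $k$ is a strategy for asking $k$ successive batches of questions. Each node holds a finite tuple of points and has one outgoing edge for each labeling of that tuple. A class *shatters* the tree if the labels along each full path agree with one of its members. For nonempty $V$, the *epoch dimension* $\mathrm{ED}_k(V)$ is the largest $N$ such that $V$ shatters a tree of depth $k$ with exactly $N$ points on every path. We set $\mathrm{ED}_0=0$.

We use the following facts from [AQS26]. The dimension $\mathrm{ED}_k(V)$ is non-decreasing in $k$ and in $V$, is additive over products of classes on disjoint domains, and satisfies

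$$\mathrm{ED}_k(V)=\sup_{A\text{ shattered by }V}\Big(|A|+\min_\mu \mathrm{ED}_{k-1}(V_{A\to\mu})\Big),\tag{1}$$

$$\min(\mathrm{LD}(V),k)\le \mathrm{ED}_k(V)\le\min(\mathrm{LD}(V),k\,\mathrm{VC}(V)).\tag{2}$$

**Definition 1 (The history game [AQS26], with confidence).** Let $1\le\mathrm{VC}(H)<\infty$, $n\ge1$, and $T\ge2$. A possibly random adversary picks a *law* $c\in H$ and splits the $T$ rounds into at most $n$ intervals, the *epochs*. When an epoch begins, the adversary fixes its length and its distribution, knowing the past. The epoch's points are then drawn i.i.d. The learner knows $H$ and $T$, and predicts each label before seeing it. Let $M$ be its number of mistakes.

We let $\mathrm{Opt}_\delta(H;n,T)$ be the least integer $M_0$ for which some learner, possibly randomized, has $\Pr[M>M_0]\le\delta$ against every adversary. We write $\mathrm{Opt}^\circ_\delta\le\mathrm{Opt}_\delta$ for the variant with *announced boundaries*, in which the learner is told both endpoints of each epoch when it begins. As in [AQS26], the necessary measurability is assumed.

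**Definition 2 (Dimension at confidence $\delta$).** For integers $1\le m\le T$, put

$$\ell(m)=\lfloor\log(2T/m)\rfloor,\qquad B(m)=n\,\ell(m).$$

For $0<\delta\le1$, put $L=\log(1/\delta)$ and

$$N_\delta=\max\big\{m\in\{1,\dots,T\}:\ \mathrm{ED}_{\lfloor B(m)\,\delta^{-1/m}\rfloor}(H)\ge m\big\}.$$

The value $m=1$ always qualifies. The function $B$ is non-increasing, and $T/m<2^{\ell(m)}\le2T/m$. As $\delta$ decreases, $N_\delta$ grows from $N_1$ to $\min(T,\mathrm{LD}(H))$, by (2).

## 3 Basic properties

**Proposition 3 (The size of $N_\delta$).** We have $N_\delta\le\max(L,2N_1)$ and $N_1\le\mathrm{ED}_n(H)\log(2T)$.

*Proof.* Induction on $a$, using (1) and monotonicity in $V$, gives $\mathrm{ED}_{a+b}\le\mathrm{ED}_a+\mathrm{ED}_b$. This yields the second claim. For the first, let $N=N_\delta>L$. Then $\delta^{-1/N}<2$, so $N\le\mathrm{ED}_{2B(N)}\le2\,\mathrm{ED}_{B(N)}$. Hence $m=\lceil N/2\rceil$ satisfies $\mathrm{ED}_{B(m)}\ge m$. ∎

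Both of our bounds use trees of constant *width* $w$, in which every tuple has exactly $w$ points. Let $R_w(V)\ge0$ be the supremum of the depths of such trees shattered by $V$. It is non-decreasing in $V$. If $V$ shatters $A$, then

$$R_w(V)\ \ge\ \lfloor|A|/w\rfloor+\min_\mu R_w(V_{A\to\mu}).\tag{3}$$

To see this, ask $\lfloor|A|/w\rfloor$ disjoint $w$-tuples from $A$, extend the answers to a labeling $\mu$ of $A$, and continue with a tree for $V_{A\to\mu}$.

**Lemma 4 (Constant width suffices).** Let $k,m\ge1$.

(a) If $\mathrm{ED}_k(H)\ge m$, then $H$ shatters a tree of some width $w$ and depth $r\le k$ with $m/2\le rw\le m$.

(b) If $\mathrm{ED}_k(H)<m$ and $w=\lceil m/k\rceil$, then $wR_w(H)<m$.

*Proof.* (a) By (1), (3), and induction on $k$, every nonempty $V$ satisfies $wR_w(V)\ge\mathrm{ED}_k(V)-k(w-1)$. For $w=\lceil m/(2k)\rceil$ this gives $wR_w(H)>m/2$. Take $r=\lceil m/(2w)\rceil$, which is at most $R_w(H)$ and at most $k$. If $r=1$, then $rw\le m$. Otherwise $w<m/2$, and $rw<m/2+w<m$.

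(b) For $r=\min(R_w(H),k)$ we have $wr\le\mathrm{ED}_k(H)<m\le wk$. So $r<k$, and $r=R_w(H)$. ∎

The next lemma is the constant-width form of the high-value labelings lemma of [AQS26].

**Lemma 5 (Labelings that keep the depth).** Let $R_w(V)<\infty$, let $U$ be finite, and let $\tau$ be an integer. If $C=\{\lambda\in V|_U:R_w(V_{U\to\lambda})\ge\tau\}$ is nonempty, then $\mathrm{VC}(C)<w\,(R_w(V)-\tau+1)$.

*Proof.* If $C$ shatters $A$, then so does $V$, and every $V_{A\to\mu}$ contains some $V_{U\to\lambda}$ with $\lambda\in C$. By (3), $\lfloor|A|/w\rfloor\le R_w(V)-\tau$. ∎

We also need two standard inequalities.

**Lemma 6 (Counts and conditional probabilities).** Let $Z$ be a finite sum of indicators adapted to a filtration, and let $P$ be the sum of their conditional probabilities given the past. Then $\mathbb E[2^Ze^{-P}]\le1$ and $\mathbb E[2^{-Z}e^{P/2}]\le1$.

*Proof.* An indicator $\xi$ with mean $p$ has $\mathbb E\,2^\xi=1+p\le e^p$ and $\mathbb E\,2^{-\xi}=1-p/2\le e^{-p/2}$. Apply this conditionally to one indicator at a time. ∎

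## 4 Examples

The table gives $N_\delta$ up to constants, with $b=n\log T$, when $T\ge(dn+L)^2$. For thresholds, read $d=1$. The middle column is from [AQS26].

| class | $\mathrm{ED}_k$ | $N_\delta$ |
|---|---|---|
| thresholds | $k$ | $b+L/\log(2+L/b)$ |
| half-spaces in $\mathbb R^d$ | $dk+1$ | $db+L/\log(2+L/(db))$ |
| cube on $d$ points | $d$ | $d$ |
| thresholds $\times$ cube | $k+d$ | $d+b+L/\log(2+L/b)$ |

By Proposition 3, only values $m=O(\sqrt T\log T)$ matter, and for these $B(m)=\Theta(b)$. The last column follows because the largest solution of $m\le A\,2^{L/m}$ is $\Theta(A+L/\log(2+L/A))$.

The values of $N_1$ and $\mathrm{LD}$ do not determine $N_\delta$. Take $n=1$ and $T$ large, and compare half-spaces in dimension $\lceil b\rceil$ with the product of thresholds and a cube on $\lceil b^2\rceil$ points. Both have $N_1=\Theta(b^2)$ and $\mathrm{LD}=\infty$. At $L=b^2\log b$, the first has $N_\delta=\Theta(b^2\log b/\log\log b)$, while the second still has $N_\delta=\Theta(b^2)$.

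## 5 A lower bound on the tail

Our adversaries share one design. Take a shattered tree of width $w$, choose a uniformly random path, and let the law realize that path. A *slot* is a level together with one of its $w$ positions. The path gives each slot a point and a label. These labels are independent fair bits, and the point in a slot is determined by the labels of the shallower levels. The adversary draws slots, using epoch lengths and distributions that do not depend on the path, and shows the corresponding points.

Call a round *fresh* if neither its slot nor any slot of a deeper level has been drawn before. Condition on the sequence of slots. At a fresh round, the current point and the whole past are functions of the learner's coins and the labels of other slots. Hence **given the slots, the mistake indicators at fresh rounds are independent fair bits**, for every learner and even with announced boundaries.

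We will use the inequality $1-x\ge4^{-x}$ for $0\le x\le\frac12$.

**Theorem 7 (Epochs by accident).** Let $1\le m\le T$ and $\mathrm{ED}_k(H)\ge m$. Some adversary with at most $n$ announced epochs forces every learner to have

$$\Pr[M\ge m/8]\ \ge\ \tfrac12\Big(8e\Big(1+\frac{k}{B(m)}\Big)\Big)^{-m}.$$

*Proof.* Write $\ell=\ell(m)$ and $B=B(m)$, and take the tree of Lemma 4(a). Put $g=\lceil r/B\rceil\le1+k/B$ and $G=\lfloor r/g\rfloor\le B$. Divide the top $Gg\ge r/2$ levels into $G$ *groups* of $g$ consecutive levels. Each group has $s=gw$ slots, and the total $m'=Gs$ lies in $[m/4,m]$.

Assign the groups to epochs in order, $\ell$ to each epoch except possibly the last. This uses at most $n$ epochs. Within an epoch, give its $i$-th group mass $2^{-i}$, add the leftover mass to its first group, and spread each group's mass uniformly over its slots. The epoch consists of one *window* of rounds per group, the $i$-th of length $s2^{i-1}$. All windows together take at most $m'2^{\ell-1}\le T$ rounds. Extend the last epoch to round $T$.

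Call the $i$-th window of an epoch *orderly* if

1. exactly $s$ of its draws come from the $i$-th group, and all the others come from earlier groups; and
2. those $s$ draws list the group's slots once each, level by level.

Condition 1 has probability at least $2^{-s}$ when $i=1$. When $i\ge2$, its probability is at least

$$\binom{s2^{i-1}}{s}\,2^{-is}\,(1-2^{1-i})^{s2^{i-1}}\ \ge\ 2^{(i-1)s}\,2^{-is}\,4^{-s}=8^{-s}.$$

Given condition 1, condition 2 has probability $(w!)^g/s^s\ge(eg)^{-s}$.

The windows are independent, so all of them are orderly with probability at least $(8eg)^{-m'}$. In that case there are $m'$ fresh rounds. With probability at least $\frac12$, the learner errs in at least half of them. ∎

This adversary pays at least a constant number of bits of probability per mistake. It can pay much less by separating the levels more widely, at the cost of using fewer of them.

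**Proposition 8 (Cheaper accidents).** Let $1\le m\le T$ and $\mathrm{ED}_{2B(m)}(H)\ge m$, and let $a\ge1$ be an integer. Some adversary with at most $n$ announced epochs forces every learner to have

$$\Pr\Big[M\ge\frac{m}{48a}\Big]\ \ge\ \frac1{12}\,4^{-m/2^a}.$$

*Proof.* Let $\ell=\ell(m)$ and $\rho=2^a$. Take the tree of Lemma 4(a), of depth $r\le2n\ell$, and keep its top $\lceil r/(2a)\rceil\le n\lceil\ell/a\rceil$ levels. They contain $m'\in[m/(4a),m]$ slots. Assign the levels to epochs in order, $\lceil\ell/a\rceil$ to each epoch except possibly the last.

Within an epoch, let the levels from the $i$-th onward have total mass $\rho^{1-i}$, and make each level uniform. Give the $i$-th level a window of length $w\rho^{i-1}\le w2^{\ell-1}$. The windows again fit into $T$ rounds, and we extend the last epoch.

Let $\mathcal E$ be the event that no window contains a draw from a level deeper than its own. Each window complies with probability at least $(1-\rho^{-i})^{w\rho^{i-1}}\ge4^{-w/\rho}$. So $\Pr[\mathcal E]\ge4^{-m/\rho}$.

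Given $\mathcal E$, the draws remain independent. In window $i$, each slot of the $i$-th level has probability at least $\rho^{1-i}/(2w)$ per draw. It therefore appears there with probability at least $1-e^{-1/2}>\frac13$, and its first appearance is fresh. The number of mistakes at fresh rounds thus has conditional mean at least $m'/6$, and it never exceeds $m'$. So it is at least $m'/12$ with conditional probability at least $\frac1{12}$. ∎

## 6 A matching upper bound

We first bound the loss on one block of rounds, then combine blocks of many lengths, and finally remove the need to know the boundaries.

### 6.1 One block

Fix $w$ with $R_w(H)<\infty$, and write $R=R_w$. The *one-inclusion graph* of $C\subseteq\{0,1\}^U$ joins labelings that differ at exactly one point, the *direction* of the edge. For finite $U$ it has an orientation with all out-degrees at most $\mathrm{VC}(C)$ [HLW94]. Fix such an orientation for each $U$ and $C$.

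The following rule is the layered SOA of [AQS26], with $R$ in place of the epoch dimension.

**Definition 9 (The layered rule and its vote).** The rule is given a class $V$ with $c\in V\subseteq H$, a finite training set $U'$ labeled by $c$, and a query $x$. If $x\in U'$, it returns the known label. Otherwise let $U=U'\cup\{x\}$, and let $\lambda_y$ extend the known labels by $x\mapsto y$.

- If only one $\lambda_y$ lies in $V|_U$, return that $y$.
- *Decisive case.* Otherwise, if the two values $R(V_{U\to\lambda_y})$ differ, return the $y$ with the larger value.
- *Tie.* If both values equal $\tau$, return the $y$ such that the edge $\lambda_0\lambda_1$ points to $\lambda_y$ in the graph of $\{\lambda\in V|_U:R(V_{U\to\lambda})\ge\tau\}$.

Let $S$ be a labeled multiset of even size $s\ge2$. Order it uniformly at random, choose $t$ uniformly from $\{s/2+1,\dots,s\}$, and train the rule on the first $t-1$ items. The *vote* $v_{V,S}(x)$ is the probability that the rule then returns $1$ at $x$. Its *loss* at $x$ is $|v_{V,S}(x)-c(x)|$.

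The vote depends on $S$ only as a multiset, which is essential in Section 6.2. The next proof adapts the forward and reverse martingale argument of [WHGS23; ACSZ23].

**Lemma 10 (One block).** Let $c\in V\subseteq H$, and let $W$ be a multiset of $2s$ points, with $s\ge2$ even. Split its items uniformly at random into halves $S$ and $S'$, and let $X$ be the total loss of $v_{V,S}$ on $S'$. Then

$$\mathbb E\,e^{X/12}\le e^{D},\qquad\text{where } D=w\big(R(V)-R(V_{W\to c})+1\big).$$

*Proof.* Order the items uniformly at random as $z_1,\dots,z_{2s}$, and let $S$ be the first $s$. For $s/2<t\le s$, consider the rule trained on $z_1,\dots,z_{t-1}$. Let $\xi_t$ indicate that it errs on $z_t$. Let $p_t$ be the fraction of $z_t,\dots,z_{2s}$ on which it errs; this is the conditional probability of $\xi_t=1$ given the first $t-1$ items. Put $Z=\sum_t\xi_t$ and $P=\sum_tp_t$.

The rule at time $t$ errs on at most $\frac{3s}{2}p_t$ items of $S'$. Averaging over $t$ and over the order of $S$ gives $X\le\mathbb E[3P\mid S]$. By Jensen's inequality, Cauchy–Schwarz, and Lemma 6,

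$$\mathbb E\,e^{X/12}\le\mathbb E\,e^{P/4}\le\big(\mathbb E[2^{-Z}e^{P/2}]\big)^{1/2}\big(\mathbb E\,2^Z\big)^{1/2}\le\big(\mathbb E\,2^Z\big)^{1/2}.$$

It remains to show that $\mathbb E\,2^Z\le e^{2D}$.

The value $R(V_{\{z_1,\dots,z_t\}\to c})$ is non-increasing in $t$ and lies between $R(V_{W\to c})$ and $R(V)$. It drops at every decisive mistake, since the true label then has the smaller of two values that are both at most the previous one. So there are at most $D$ decisive mistakes.

For ties, reveal the order backward. Given the items in positions after $t$, the first $t$ items are fixed up to order, and $z_t$ is uniform among them. Their set $U$ of points determines $\tau=R(V_{U\to c})\ge R(V_{W\to c})$, and hence the graph used in a tie. A tie mistake requires $z_t$ to occur only once among these items and to be the direction of an edge leaving $c|_U$. By Lemma 5, at most $D$ items qualify. The conditional probabilities of tie mistakes therefore sum to at most $\sum_{s/2<t\le s}D/t\le D$.

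Lemma 6, applied in reverse time, gives $\mathbb E\,2^Z\le2^De^D\le e^{2D}$. ∎

### 6.2 Many scales

Call a triple $(n,m,k)$ *admissible* if $B(m)\le k\le m\le T$ and $\mathrm{ED}_k(H)<m$. For such a triple, set

$$B=B(m),\qquad w=\lceil m/k\rceil,\qquad J=1+\lfloor\log(k/B)\rfloor,\qquad\theta=8m/n.$$

By Lemma 4(b) and $n\le B\le k\le m$,

$$wR(H)<m,\qquad w\le 2m/k,\qquad k/B<2^J\le2k/B,\qquad\theta\ge2^{J+2}.\tag{4}$$

**Definition 11 (The multiscale learner).** This learner is told the boundaries. In an epoch $[t_0,t_1]$, the *margin* of round $t$ is $u(t)=1+\min(t-t_0,\,t_1-t)$. If $u(t)<\theta$, the learner predicts $0$. Otherwise the round is *interior*, and it *consults* the $J$ scales $j$ with

$$2^{j+1}\le u(t)<2^{j+J+1}.$$

By (4), these scales satisfy $j\ge2$.

For a *shift* $\sigma\in\{0,\dots,2^{\lceil\log T\rceil}-1\}$, the *$j$-blocks* are the intervals $\sigma+2^ji+\{0,\dots,2^j-1\}$ with $i\in\mathbb Z$. A $j$-block is *active* if one of its rounds consults $j$. Every round $t'$ of an active $j$-block satisfies

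$$2^j<u(t')<2^{j+J+2},\tag{5}$$

and in particular the block lies inside the epoch. During its second half, an active block $I$ casts the vote $v_{V_I,S_I}$. Here $V_I$ is the set of hypotheses consistent with all rounds before $I$, and $S_I$ is the multiset of examples in the first half of $I$.

At an interior round $t$, the learner considers all pairs $(\sigma,j)$ such that $t$ consults $j$ and lies in the second half of its $j$-block. It averages their votes, and predicts $1$ if the average is at least $\frac12$ and $0$ otherwise.

**Lemma 12 (Many scales).** Against every adversary with at most $n$ announced epochs, the number $M'$ of mistakes of the multiscale learner satisfies

$$\mathbb E\,e^{JM'/48}\le e^{100Jm}.$$

*Proof.* For an active block $I$, let $X_I$ be the total loss of its vote on its second half. Let $D_I$ be the quantity $D$ of Lemma 10 for $V_I$ and the points of $I$. In the first two steps the shift $\sigma$ is fixed, and sums run over its active blocks in all epochs.

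*Step 1: always $\sum_ID_I\le99Jm$.* We have $D_I=w(\Delta_I+1)$, where $\Delta_I$ is the drop in $R$ of the version space during $I$. By (5), each round lies in at most $J+2\le3J$ active blocks. Hence $w\sum_I\Delta_I\le3J\,wR(H)\le3Jm$.

Next we count the active blocks. By (5), an epoch has at most $2^{J+3}$ of them at each scale. In an epoch of length $\kappa$, a consulted scale satisfies $\log\theta-J<j+1\le\log\kappa$, so there are at most $\log(1+\kappa/\theta)+J+1$ such scales. By concavity, the sum of these numbers over the epochs is at most

$$n\log\Big(1+\frac{T}{8m}\Big)+n(J+1)\ \le\ B+n(J+1)\ \le\ 3JB.$$

By (4) there are at most $2^{J+3}\cdot3JB\le48Jk$ active blocks, and $w$ times this number is at most $96Jm$.

*Step 2: $\mathbb E\exp\sum_I(X_I/12-D_I)\le1$.* Consider one epoch. Let $\mathcal F$ record the law, the past, and the adversary's choices for this epoch. Let $\mathcal G_j$ record in addition, for every $j$-block, the multiset of the epoch's points that fall in it. The blocks are nested, so $\mathcal G_j\subseteq\mathcal G_{j-1}$.

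For an active $j$-block $I$, the class $V_I$ and the number $D_I$ are $\mathcal G_j$-measurable. The loss $X_I$ is $\mathcal G_{j-1}$-measurable, because it depends on the two halves only as multisets. Given $\mathcal G_j$, distinct $j$-blocks are split into halves independently and uniformly, because the epoch's points are i.i.d. given $\mathcal F$. Lemma 10 therefore gives

$$\mathbb E\Big[\prod_{I\text{ active in this epoch at scale }j}e^{X_I/12-D_I}\ \Big|\ \mathcal G_j\Big]\le1.$$

The factors from all larger scales are $\mathcal G_j$-measurable. So we can remove the scales one at a time, smallest first, and the epoch's whole product has expectation at most $1$ given $\mathcal F$. Removing the epochs one at a time, last first, completes the step.

*Step 3: the vote.* Steps 1 and 2 give $\mathbb E\exp(\sum_IX_I/12)\le e^{99Jm}$ for each shift. For an interior round and a scale that it consults, exactly half of the shifts place the round in the second half of its block. A mistake requires the average loss of these votes to be at least $\frac12$. So the number $M''$ of interior mistakes satisfies

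$$\frac J4\,M''\ \le\ \operatorname*{avg}_\sigma\ \sum_{I\text{ active for }\sigma}X_I.$$

By convexity, $\mathbb E\,e^{JM''/48}\le e^{99Jm}$. Finally, at most $2\theta n=16m$ rounds are not interior, so $M'\le M''+16m$. ∎

### 6.3 Hidden boundaries

We use the deterministic weighted majority algorithm [LW94]. Given initial weights $\pi_i$ that sum to at most $1$, it makes at most $\frac52(M_i+\log(1/\pi_i))$ mistakes on every sequence, where $M_i$ counts the mistakes of expert $i$. We also use the standard optimal algorithm (SOA), which makes at most $\mathrm{LD}(H)$ mistakes [Lit88].

**Theorem 13 (One learner for every tail).** There is a deterministic learner, depending only on $H$ and $T$, with the following property. Let $n\ge1$, $1\le m\le T$, and $k\ge B(m)$ satisfy $\mathrm{ED}_k(H)<m$, and put $K=1+k/B(m)$. Against every adversary with at most $n$ unannounced epochs,

$$\mathbb E\,K^{M/240}\le K^{51m},\qquad\text{and hence}\qquad\Pr[M\ge 240\cdot52\,m]\le K^{-m}.$$

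*Proof.* Run weighted majority on the following experts.

- If $\mathrm{LD}(H)<\infty$, include SOA with weight $\frac12$.
- For each admissible $(n,m,k)$ and each partition of the rounds into at most $n$ intervals, include the multiscale learner that takes those intervals as its epochs. Give it the weight $\pi=\big(2m^3(m+1)(eT/n)^n\big)^{-1}$.

There are at most $(eT/n)^n$ such partitions, and at most $m^2$ admissible pairs $(n,k)$ for each $m$. So the weights sum to at most $1$.

If $k>m$, then (2) gives $\mathrm{LD}(H)<m$. Comparison with SOA shows that $M\le\frac52m$ always, which suffices.

Otherwise $(n,m,k)$ is admissible, and

$$\log\frac1\pi=\log\big(2m^3(m+1)\big)+n\log\frac Tm+n\log\frac{em}n\ \le\ 4m+B(m)+2m\ \le\ 7m.$$

Within an epoch, the multiscale learner uses only the data and that epoch's endpoints. So the expert indexed by the partition that actually occurs makes exactly the $M'$ mistakes of Lemma 12. Thus $M\le\frac52(M'+7m)$, and $\mathbb E\,e^{JM/120}\le e^{101Jm}$.

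Since $K<1+2^J\le e^{2J}$, the exponent $\gamma=(\ln K)/(2J)$ is at most $1$. Jensen's inequality for $x\mapsto x^\gamma$ gives the first claim, and Markov's inequality gives the second. ∎

### 6.4 Optimal confidence

**Theorem 14 (The price of confidence).** Let $1\le\mathrm{VC}(H)<\infty$, $n\ge1$, $T\ge2$, and $0<\delta\le\frac1{32}$. With $L=\log(1/\delta)$,

$$\Omega\Big(\frac{N_\delta}{\log(2+N_\delta/L)}\Big)\ \le\ \mathrm{Opt}^\circ_\delta(H;n,T)\ \le\ \mathrm{Opt}_\delta(H;n,T)\ \le\ O(N_\delta).$$

If also $L\ge N_1$, and in particular if $\delta\le(2T)^{-\mathrm{ED}_n(H)}$, then both optima are $\Theta(N_\delta)$.

*Proof.* Write $N=N_\delta$.

*Upper bound.* This is trivial if $N=T$. Otherwise let $m=N+1$ and $k=\lfloor B(m)\delta^{-1/m}\rfloor\ge B(m)$. Then $\mathrm{ED}_k(H)<m$ and $K\ge(k+1)/B(m)>\delta^{-1/m}$. Apply Theorem 13.

*Lower bound.* A shattered point with a random label causes a mistake with probability $\frac12$, so $\mathrm{Opt}^\circ_\delta\ge1$. We may therefore assume $N\ge16$. Let $k=\lfloor B(N)2^{L/N}\rfloor$, so that $\mathrm{ED}_k(H)\ge N$. Recall that $L\ge5$.

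If $N\le L$, apply Theorem 7 with $m=\lfloor N/16\rfloor$. Since $B(m)\ge B(N)$,

$$8e\,(1+k/B(m))\le2^{6+L/N}\le2^{7L/N}.$$

So $\Pr[M\ge m/8]\ge2^{-1-7L/16}>\delta$.

If $N>L$, then $k\le2B(N)$. Apply Proposition 8 with $m=N$ and $a=\lceil\log(8N/L)\rceil$. It gives $\Pr[M\ge N/(48a)]\ge\frac1{12}2^{-L/4}>\delta$.

Finally, if $L\ge N_1$, then $N\le2L$ by Proposition 3, and the two bounds match. The same proposition gives the sufficient condition on $\delta$. ∎

**Remark 15 (A budget of relative entropy).** The same two bounds hold for the optimal *expected* number of mistakes in the following model. The labeled sequence may have any distribution $\mathsf P'$ with $\mathrm{KL}(\mathsf P'\|\mathsf P)\le L$ bits, where $\mathsf P$ is generated by some $n$-epoch adversary that ignores the predictions.

For the upper bound, apply $\mathbb E_{\mathsf P'}f\le\mathrm{KL}(\mathsf P'\|\mathsf P)+\log\mathbb E_{\mathsf P}2^f$ to $f=(M\log K)/240$, and use $L\le m\log K$. For the lower bound, condition the adversaries above on all windows being orderly, or on $\mathcal E$. These events have probability at least $2^{-L}$, so the conditioning costs at most $L$ bits.

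## 7 Moderate confidence

When $L$ is much smaller than $N_1$, the two sides of Theorem 14 differ. Neither side can be improved in general, even for one epoch.

**Theorem 16 (Equal dimensions, different tails).** Let $n=1$, $d\ge2$, $T\ge\max(d^2,32)$, and $\nu=d\log T$. There are classes $H^\times$ and $H^{\mathrm{tree}}$, both with $\mathrm{ED}_k=dk$ for every $k$, such that whenever $\log T\le L\le\nu$ we have $N_\delta=\Theta(\nu)$ and

$$\mathrm{Opt}_\delta(H^\times;1,T)=\Theta(\nu),\qquad\mathrm{Opt}_\delta(H^{\mathrm{tree}};1,T)=\Theta\Big(\frac{\nu}{\log(2+\nu/L)}\Big).$$

*Proof.* Suppose $\mathrm{ED}_k=dk$ for all $k$. Proposition 3 gives $N_\delta\le4\nu$. Every positive integer $m\le\nu/8$ is at most $T^{3/4}$, so $d\,\ell(m)\ge\nu/4\ge m$. Hence $N_\delta\ge N_1=\Omega(\nu)$. By Theorem 14, it remains to prove a lower bound for $H^\times$ and an upper bound for $H^{\mathrm{tree}}$.

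*The product.* Let $H^\times$ be the product of $d$ copies of the thresholds. By additivity, $\mathrm{ED}_k=dk$. In each factor, independently, take a random path in a shattered tree of width $1$ and depth $r=\lfloor\log(T/d)\rfloor\ge\frac14\log T$. Give its level $i$ mass $2^{-i}/d$, and add the rest of the factor's mass $1/d$ to level $1$.

Each slot has mass at least $1/T$, and at least the total mass of the deeper slots of its factor. So with probability at least $\frac12(1-1/e)$, it is drawn within $T$ rounds and before all those deeper slots. At that round its label is a fair bit independent of the learner's view. The number of mistakes at such rounds has mean at least $dr/7$ and is at most $dr$. It is therefore at least $dr/14$ with probability at least $\frac1{14}>\delta$.

*The tree.* The points are pairs $(v,a)$, where $v$ is a finite sequence of vectors in $\{0,1\}^d$ and $1\le a\le d$. The *depth* of the point is the length $|v|$. For each infinite sequence $\beta$ of such vectors, $H^{\mathrm{tree}}$ contains the hypothesis

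$$h_\beta(v,a)=\mathbf 1\big[v\text{ is a prefix of }\beta\text{ and }\beta_{|v|+1}(a)=1\big].$$

A positive point determines the labels of all shallower points, and two positive points of equal depth have the same $v$. So all points of a shattered set share their $v$, and $\mathrm{VC}\le d$. The tree that asks $(v,1),\dots,(v,d)$ after the answers $v$ is shattered. By (2), $\mathrm{ED}_k=dk$.

Let the learner predict $1$ only when all consistent hypotheses do. It errs only on a new positive point, and only if it has seen no deeper positive point.

Fix the law, the distribution, and a number $\rho\ge2$. Let $q_i$ be the mass of the positive points of depth at least $i$. Call depth $i$ *steep* if $q_i+1/T>\rho\,(q_{i+1}+1/T)$. There are at most $\log(T+1)/\log\rho$ steep depths, each with at most $d$ positive points. So they cause $O(\nu/\log\rho)$ mistakes.

Let $i_t$ be the greatest depth of a positive point seen before round $t$, or $-1$ if there is none, and let $y_t=q_{i_t+1}$. Given the past, two facts hold.

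- A mistake at a depth that is not steep has probability at most $\rho\,(y_t+1/T)$.
- If $y_t>0$, then $y_{t+1}\le y_t/2$ with probability at least $y_t/2$. Indeed, let $i$ be the largest index with $q_i\ge y_t/2$; it suffices to draw a positive point of depth at least $i$.

Among the rounds with $y_t\ge1/T$, at most $1+\log T$ such halvings occur. The other rounds contribute at most $1$ to $\sum_ty_t$. So the second inequality of Lemma 6 and Markov's inequality give $\sum_ty_t=O(\log T+L)$ with probability at least $1-\delta/2$. The first inequality of Lemma 6 then shows that, with probability at least $1-\delta$,

$$M=O\Big(\frac{\nu}{\log\rho}+\rho\,(\log T+L)\Big).$$

Take $\rho=2\sqrt{\nu/L}$ and use $\log T\le L\le\nu$. ∎

Write $\mathrm{Opt}$ for the optimal expected number of mistakes.

**Corollary 17 (Confidence is not additive).** There is no absolute constant $C$ such that $\mathrm{Opt}_\delta\le C\,(\mathrm{Opt}+\log(1/\delta))$ for all classes, even with i.i.d. examples. In VC dimension $d$, the ratio of $\mathrm{Opt}_\delta$ to $\mathrm{Opt}+\log(1/\delta)$ can be $\Omega(\log d/\log\log d)$.

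*Proof.* For $H^{\mathrm{tree}}$, Theorem 16 with $\delta=1/T$ gives $\mathrm{Opt}\le\mathrm{Opt}_{1/T}+1=O(\nu/\log d)$. With $L=\nu/\log d$, it gives $\mathrm{Opt}_\delta=\Theta(\nu/\log\log d)$ for large $d$. ∎

## 8 Related work

**Epochs.** The history game, the epoch dimension, the layered rule, and the trade-off behind Lemma 5 come from [AQS26], as does the use of experts to handle hidden boundaries. Their bounds for this game are in expectation. Earlier, Wu, Grama, and Szpankowski [WGS23] studied processes with a bounded number of distinct conditional distributions, and bounded the regret in terms of that number and the VC dimension.

**High-probability bounds.** The closest earlier tail bound is that of Wu, Heidari, Grama, and Szpankowski [WHGS23]. Using a reverse martingale, they showed that the one-inclusion predictor makes $O(\mathrm{VC}(H)\log T+\log(1/\delta))$ mistakes on i.i.d. data. Their argument can also be made to give a Poisson tail with mean $O(\mathrm{VC}(H)\log T)$, but it sees only the VC dimension. Theorem 14 and Proposition 3 recover their bound for a fixed law. Wu and Szpankowski [WS26] obtain the same order for the log-size of stochastic sequential covers. In PAC learning the optimal dependence on $\log(1/\delta)$ is additive [Han16]. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy [ACSZ23] attain it by averaging leave-one-out predictors over prefixes, and the vote in Definition 9 is a symmetrized form of their construction. We know of no earlier class-by-class characterization of the tail of the number of mistakes, even for one epoch.

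**Trees of constant width.** These are the $w$-VCL trees of [BHM+23], and their depth is closely related to the op-rank of Guingona and Hill [GH15]. Placing decreasing masses along a random branch is a standard way to bound learning curves from below [BHM+21; BHM+23], in a line of work that goes back to [AL98]. The fact that a deep point reveals the labels above it also appears in the lower bound of Livni and Singla [LS26]. Section 5 adds an estimate of the probability that no such disclosure happens.

**Several time scales.** Selective prediction uses the fact that a sequence cannot behave badly at every dyadic scale [Dru13; QV19]. Lemma 12 is similar in spirit. Here each additional scale contributes another factor $e^{-\Omega(m)}$ to the probability of failure.

## 9 Conclusion

At high confidence, the epoch dimensions determine the optimal mistake bound up to absolute constants. At $m$ mistakes, the horizon multiplies the effective number of epochs by $\log(2T/m)$, and the confidence multiplies it by $\delta^{-1/m}$. In this range that answers the question in [AQS26] of what their logarithmic factor multiplies. At moderate confidence, the epoch dimensions determine the bound only up to the factor in Theorem 14.

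**Open problems.** (1) Our constants are large. Is there a large deviation principle with an exact rate function? (2) Which combinatorial parameter separates $H^\times$ from $H^{\mathrm{tree}}$ and gives $\mathrm{Opt}_\delta$ up to constants for every $\delta$? (3) Our learner evaluates $R_w$ and averages over orderings. For which classes can its tail be attained efficiently?
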